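\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
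\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sw}{\mathsf{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Leave-One-Out Preconditioning for Sharpness-Aware Minimization: A Vanishing Generalization Gap for Smooth Networks over Bounded Training Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preconditioners for sharpness-aware minimization (SAM) are meant to improve generalization, but their unified theory controls only the training gradient. This work identifies a preconditioner under which the adversarial model of each training sample predicts on that sample as if it had been left out. The results concern full-batch training with per-sample perturbations, and nonconvex networks with bounded derivatives. They require either bounded training time or sufficiently large weight decay. The $n$ samples are i.i.d., with sub-Gaussian inputs whose normalized second-moment matrix satisfies $\tr\bSig^2=\cO(n)$. No label model and no independence across input coordinates are needed. The resulting algorithm, jackSAM, uses only the training set. Its training loss at the adversarial models matches its test loss within $\cO(n^{-1/2})$, and its gradient matches the population gradient at that rate along each fixed direction. The constants are free of the input dimension, the number of epochs and, in mean-field scaling, the width. JackSAM also follows infinite-data gradient descent within $\cO(\sqrt{(1+\tr\bSig^2)/n})$. On an explicit logistic problem it learns from a dimension-free number of samples, whereas the ridge-regularized minimizers of the empirical risk and of Euclidean per-sample SAM need $\Omega(\sqrt d)$.
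\end{abstract}

\section{Introduction}
A model that is trained for many epochs responds to its training samples differently from how it responds to new ones. When the input dimension is comparable to the sample size, this difference does not fade. The training loss then misreports the test loss, and every further update follows a biased gradient.

Sharpness-aware minimization (SAM)~\cite{foret} often improves test accuracy by evaluating gradients at a perturbed, or adversarial, model. Zhang, Li and Giannakis~\cite{presam} organized many of its variants by the preconditioner that shapes this perturbation, and proposed weighting it by inverse noise variances. Their convergence bound is the same for every objective preconditioner, although they point out that its choice is critical for generalization. This leaves open which preconditioner to use, and what it can achieve on unseen data.

Existing analyses do not settle the question. They identify implicit regularizers~\cite{wen,luo}, bound the generalization gap from above~\cite{foret,sunlin}, or treat a particular signal-plus-noise model~\cite{chen}. One clue is that SAM works better when perturbations are computed from fewer samples~\cite{foret,maksym}. We pursue the following reading of this fact. Training has moved the model against the gradients of each sample, so a suitably preconditioned move along those gradients can withdraw that sample's contribution.

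Withdrawing it is delicate, because all other samples have reacted to it, and their own perturbations have reacted in turn. Approximate message passing (AMP) cancels such feedback by an Onsager term. Its guarantees rest on a structured data matrix, for instance one that is Gaussian, has independent entries, or is rotationally invariant~\cite{bm,blm,fan}. We show that a preconditioner computed from the training run cancels the feedback without such structure; see Table~\ref{tab}. To our knowledge, no earlier multi-epoch method has been proved to match training and test statistics for nonconvex networks under conditions on one-dimensional input marginals and their second moments alone.

\begin{table}[t]
\caption{Corrections for sample reuse in high dimension}
\label{tab}
\centering
\tabcolsep=0.1cm
\begin{tabular}{lcc}
\toprule
Approach & Inputs & Alters training\\
\midrule
AMP~\cite{bm,blm,bhx} & independent entries & yes\\
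AMP~\cite{fan} & rotationally invariant & yes\\
Decoupled descent~\cite{lovig} & Gaussian mixture & yes\\
Risk estimation~\cite{bt} & Gaussian & no\\
Risk estimation~\cite{hx,hi} & independent entries & no\\
\textbf{JackSAM} & sub-Gaussian marginals & yes\\
\bottomrule
\end{tabular}
\end{table}

Our results assume bounded derivatives, i.i.d.\ sub-Gaussian inputs with $\|\bSig\|\le1$ and $\tr\bSig^2=\cO(n)$, and either bounded training time or large weight decay (As.~\ref{as1}--\ref{as3}). There are three contributions.
\begin{enumerate}[leftmargin=.3cm]
\item[\textbullet] For bounded training time and inputs of norm $\cO(\sqrt n)$, one formula gives the overfitting left by any bounded deterministic preconditioner in iteration~\eqref{eq.iter} below (Thm.~\ref{thm1}).
\item[\textbullet] JackSAM cancels this term using only training data. Its adversarial models act as leave-one-out models, and each Lipschitz training statistic evaluated at them is within $\cO(n^{-1/2})$ of its test value (Thm.~\ref{thm2}). This is the main result.
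\item[\textbullet] JackSAM tracks infinite-data training at a rate set by $\tr\bSig^2$, however large $\tr\bSig$ is (Thm.~\ref{thm3}). On a logistic example, this separates it from the ridge-regularized Euclidean per-sample SAM objective at every radius (Thm.~\ref{thm4}).
\end{enumerate}

\textbf{Notation}. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For random $X$, $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$, and $\|X\|_{\psi_2}$ is the sub-Gaussian norm. We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\be_i$ for a standard basis vector.

\section{PreSAM Recap}
Consider samples $\xi_i=(\ba_i,b_i)$, $i\in[n]$, with input $\ba_i\in\real^d$, label $b_i$, and loss $f_i(\bx)=f(\bx;\xi_i)$. The test loss is $F(\bx)=\E_\xi f(\bx;\xi)$ for a fresh sample $\xi$. SAM aims to minimize the largest training loss in a ball of radius $\rho$ around $\bx$. With objective preconditioning~\cite{presam}, it descends along the gradient at $\bx_t+\beps_t$, where
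\begin{equation}\label{eq.op}
\beps_t=\rho\,\bC_t\bg_t/\|\bC_t\bg_t\|
\end{equation}
and $\bg_t$ is a stochastic gradient at $\bx_t$. Plain SAM has $\bC_t=\bI$, while infoSAM~\cite{presam} uses a diagonal matrix of inverse variance estimates. Running averages of past gradients~\cite{vasso} also fit~\eqref{eq.op}. For $\rho\propto T^{-1/2}$, the average squared training gradient over $T$ steps is $\cO(T^{-1/2})$ regardless of $\bC_t$~\cite[Thm.~1]{presam}.

\section{Unifying overfitting via preconditioning}
This section quantifies how a preconditioner changes a sample's influence on its own prediction. The proofs are in the Appendix.

\subsection{Per-sample preSAM with memory}
With stepsize $\eta>0$, weight decay $\lambda\ge0$, and $\beta=1-\eta\lambda$, consider
\begin{subequations}\label{eq.iter}
\begin{align}
\beps_{i,t}&=\frac{\eta}{n}\sum_{s<t}\bC^i_{t,s}\,\bg_{i,s},\label{eq.eps}\\
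\bg_{i,t}&=\nabla f_i(\bx_t+\beps_{i,t}),\label{eq.grad}\\
\bx_{t+1}&=\beta\bx_t-\frac{\eta}{n}\sum_{i}\bg_{i,t}.\label{eq.upd}
\end{align}
\end{subequations}
Compared with~\eqref{eq.op}, each sample has its own perturbation, built from its past gradients, and the preconditioners set the length as well as the direction. Gradient descent is the case $\bC^i_{t,s}=\mathbf 0$. Let $\bx_t^{-i}$ be the iterate of the same algorithm run without sample $i$, with the factor $1/n$ unchanged.

\textbf{The model.} The parameters form blocks $\bx=(\bx^1,\dots,\bx^m)$. A block is either the weight vector of a first-layer unit, in which case we put $\ba^k=\ba$, or any other scalar weight, in which case $\ba^k=1$. Thus
\[
f(\bx;\xi)=\ell(\bP\bx;\xi),\qquad \bP\bx=(\langle\ba^k,\bx^k\rangle)_{k\in[m]},
\]
where $\ell$ contains the rest of the network and the loss. Write $\bP_i$ for the matrix $\bP$ of sample $i$.

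Fix weights $\pi_k>0$ that sum to one. Throughout, $\nabla$ is the gradient with block $k$ divided by $\pi_k$, which allows the usual mean-field learning rates. Hence
\[
\nabla f(\bx;\xi)=\bP^\top\bgam(\bP\bx;\xi),\qquad \gamma^k=\pi_k^{-1}\partial_k\ell .
\]
Let $\bSig=\E[\ba\ba^\top]$. For a vector $\bu$ in block $k$, its prediction norm is given by $\|\bu\|_\Sigma^2=\E\langle\ba^k,\bu\rangle^2$. The constants $B,L\ge1$ and $\tau$ below are arbitrary.

\begin{assumption}\label{as1}
The samples are i.i.d., with $\|\bSig\|\le1$, $\tr\bSig^2\le Bn$, and $\|\langle\ba,\bu\rangle\|_{\psi_2}\le B\|\bu\|_\Sigma$ for all $\bu$. The initialization is deterministic, with $\|\bx_0^k\|_\Sigma\le B$ for all $k$.
\end{assumption}
\begin{assumption}\label{as2}
$\ell(\cdot\,;\xi)$ is $C^4$, $|\ell(\mathbf 0;\xi)|\le L$, and for all $k$ and $r=0,1,2,3$,
\[
\sum_{k_1,\dots,k_r}\ \sup_{\bz,\xi}|\partial_{k_1}\cdots\partial_{k_r}\gamma^k(\bz;\xi)|\le L .
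\]
\end{assumption}
\begin{assumption}\label{as3}
$\eta\lambda\le1$, and either (a) $\eta T\le\tau$; or (b) $\lambda\ge\lambda_0$ with $T$ arbitrary, where $\lambda_0$ is a sufficiently large constant depending only on $B$ and $L$.
\end{assumption}

As.~\ref{as1} allows uncentered inputs with dependent coordinates and any joint law with the labels. It covers isotropic inputs with $d\le Bn$, and arbitrarily large $d$ when the squared eigenvalues of $\bSig$ are summable. As.~\ref{as2} covers logistic regression. It also covers deep mean-field networks with bounded smooth activations and smoothly bounded upper-layer weights, with $L$ independent of all widths (App.~\ref{app.net}). It excludes ReLU.

From now on, $c$ denotes constants that depend only on $B$, $L$ and, in case (a), $\tau$. Lemma~\ref{lem.event} provides an event $\cE$, determined by the inputs, of probability at least $1-e^{-n}$. We write $\E_\cE X=\E[X1_\cE]$.

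\subsection{What a preconditioner leaves behind}
Let $\bJ^i_{t,s}$ be the derivative of $\bx_t$ with respect to a displacement of $\bx_{s+1}$, with all preconditioners and the gradients of sample $i$ held fixed. If $\bH_{j,t}$ is the Jacobian of $\nabla f_j$ at $\bx_t+\beps_{j,t}$, then $\bJ^i_{s+1,s}=\bI$ and, for $t>s$,
\begin{subequations}\label{eq.jac}
\begin{align}
\bU^{ij}_{t,s}&=\bH_{j,t}\Big(\bJ^i_{t,s}+\frac\eta n\sum_{s<r<t}\bC^j_{t,r}\bU^{ij}_{r,s}\Big),\label{eq.U}\\
\bJ^i_{t+1,s}&=\beta\bJ^i_{t,s}-\frac\eta n\sum_{j\ne i}\bU^{ij}_{t,s}.
\end{align}
\end{subequations}
The sum in~\eqref{eq.U} is the reaction of the other samples' adversaries.

\begin{theorem}[Unified leave-one-out expansion]\label{thm1}
Suppose As.~\ref{as1}, \ref{as2} and \ref{as3}(a) hold, and $\|\ba\|^2\le Bn$ almost surely. Let $\bC^i_{t,s}=\bC_{t,s}$ be deterministic, with blocks satisfying $\sum_{k'}\|\bC^{kk'}_{t,s}\|\le B$ for all $k,t,s$. Then, for all $i$ and $t\le T$,
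\[
\bP_i(\bx_t+\beps_{i,t}-\bx_t^{-i})=\frac\eta n\sum_{s<t}\bP_i(\bC_{t,s}-\bJ^i_{t,s})\bg_{i,s}+\br_{i,t},
\]
where every entry of $\br_{i,t}$ satisfies $\E_\cE|r^k_{i,t}|^2\le c/n$.
\end{theorem}

Since $\bx_t^{-i}$ is independent of $\xi_i$, the left side measures how differently the adversarial model treats $\xi_i$ from a test sample. Thm.~\ref{thm1} attributes all of it, up to $\cO(n^{-1/2})$, to the mismatch between the preconditioner and the Jacobian.

\subsection{Links with earlier corrections}
\textbf{Risk estimation.} Linearizing gradient descent to approximate leave-one-out iterates is the idea of iterative approximate cross-validation~\cite{lrb}. High-dimensional risk estimates along the trajectory are available for Gaussian inputs or independent entries~\cite{bt,hx}, including finite-width networks~\cite{hi}. These methods measure overfitting and leave the training gradient as it is.

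\textbf{Onsager corrections.} Subtracting a variable's own feedback goes back to the cavity method, and Opper and Winther~\cite{ow} proposed computing the coefficient from the data by linear response. Our preconditioner is a dynamical counterpart of that proposal. A leave-one-out representation of AMP was proved for Gaussian matrices in~\cite{bhx}. Closest in aim is decoupled descent~\cite{lovig}, which uses AMP to equate training and test errors for Gaussian mixtures. We use no state evolution.

\textbf{Static estimators.} Training on leave-one-out predictions appears in~\cite{weston}. The optimal losses of~\cite{ag} can be read as penalized per-sample maximizations. Leave-one-out expansions for convex estimators with non-Gaussian inputs are developed in~\cite{elk,zltl}, and Lemma~\ref{lem.add} starts from an expansion of this type.

\section{JackSAM}
This section turns Thm.~\ref{thm1} into an algorithm, named after the jackknife.

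\subsection{The Jacobian as a preconditioner}
\emph{JackSAM} is iteration~\eqref{eq.iter} with
\begin{equation}\label{eq.jack}
\bC^i_{t,s}=\bJ^i_{t,s}.
\end{equation}
The rule is explicit, since $\bJ^i_{t,s}$ involves only quantities from before time $t$; see Alg.~\ref{alg}. It has no radius to tune, and needs neither held-out data nor $\bSig$. The sample-space form~\eqref{eq.psi} evaluates it in polynomial time, cubic in $n$.

\emph{Scalar jackSAM} drops the Hessians from~\eqref{eq.jac}. Then $\bC^i_{t,s}=\beta^{t-1-s}\bI$, that is,
\[
\beps_{i,t+1}=\beta\beps_{i,t}+(\eta/n)\bg_{i,t}.
\]
It needs one gradient per sample and step, and stores $m$ numbers per sample.

\begin{algorithm}[t]
\caption{JackSAM}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bx_0,\eta,\lambda$
\For{$t=0,\dots,T-1$}
\State Set $\bC^i_{t,s}=\bJ^i_{t,s}$ for all $i$ and $s<t$
\State Form $\beps_{i,t}$ and $\bg_{i,t}$ by \eqref{eq.eps} and \eqref{eq.grad}
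\State Obtain $\bx_{t+1}$ by \eqref{eq.upd}
\State Advance the Jacobians by \eqref{eq.jac}, and set $\bJ^i_{t+1,t}=\bI$
\EndFor
\State \textbf{Output:} $\bx_T$
\end{algorithmic}
\end{algorithm}

The following formal observation, not used in any proof, relates~\eqref{eq.jack} to infoSAM. If the iteration settles, the matrices $\bC^i=\eta\sum_s\bC^i_{t,s}$ satisfy $\beps_i=\bC^i\nabla f_i(\bx+\beps_i)/n$ and
\[
(\bC^i)^{-1}=\lambda\bI+\frac1n\sum_{j\ne i}\bH_j(\bI-\bC^j\bH_j/n)^{-1}.
\]
The first relation is stationarity for a quadratically penalized SAM subproblem. The second makes $\bC^i$ a damped inverse Hessian. For a well-specified likelihood, the expected Hessian at the true parameter equals the gradient-noise covariance, whose diagonal infoSAM seeks to invert.

\subsection{Closing the generalization gap}
Thm.~\ref{thm1} does not apply to~\eqref{eq.jack}, because every preconditioner now depends on every sample. This gives each sample a further route to its own prediction. The main theorem shows that the cancellation survives.

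\begin{theorem}[Training matches testing]\label{thm2}
Suppose As.~\ref{as1}--\ref{as3} hold. Let $\varepsilon_n=n^{-1/2}$ for jackSAM, and $\varepsilon_n=n^{-1/2}+\tr\bSig^2/n$ for scalar jackSAM. The following hold for every $t\le T$.

(i) For all $i$ and $k$,
\[
\E_\cE\big|[\bP_i(\bx_t+\beps_{i,t}-\bx_t^{-i})]^k\big|^2\le c\,\varepsilon_n^2 .
\]

(ii) Let $\phi$ be a fixed function with $|\phi(\mathbf 0;\xi)|\le M(\xi)$ and
\[
|\phi(\bz;\xi)-\phi(\by;\xi)|\le M(\xi)\sum_kp_k|z^k-y^k|,
\]
where $p_k\ge0$ and $\sum_kp_k\le1$. Put $\Phi(\bx)=\E_\xi\phi(\bP\bx;\xi)$. Then
\[
\E_\cE\Big|\frac1n\sum_i\phi\big(\bP_i(\bx_t+\beps_{i,t});\xi_i\big)-\Phi(\bx_t)\Big|\le c\,\varepsilon_n\|M\|_{L^4}.
\]
In particular,
\[
\E_\cE\Big|\frac1n\sum_if_i(\bx_t+\beps_{i,t})-F(\bx_t)\Big|\le c\,\varepsilon_n .
\]

(iii) For each block $k$ and each fixed $\bu$ with $\|\bu\|_\Sigma\le1$,
\[
\E_\cE\Big|\Big\langle\bu,\ \frac1n\sum_i\bg_{i,t}^k-[\nabla F(\bx_t)]^k\Big\rangle\Big|\le c\,\varepsilon_n .
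\]
\end{theorem}

The rate $n^{-1/2}$ in (ii) cannot be improved, as it is already the sampling error at $t=0$. At each epoch, the training set therefore serves jackSAM as well as $n$ fresh samples would, up to a constant. This applies to the loss, to Lipschitz functions of the margin, and to smooth calibration statistics. By (iii), each upper-layer weight is updated with the gradient of the \emph{test} loss, up to $\cO(n^{-1/2})$.

The Jacobian matters when $\tr\bSig^2$ is of order $n$. For $m=1$, the first term that the scalar version omits from the prediction is
\[
\frac{\eta^2}{n^2}\sum_{j\ne i}\langle\ba_i,\ba_j\rangle^2\,\ell''(z_{j,1};\xi_j)\,\ell'(z_{i,0};\xi_i),
\]
where $z_{j,t}=\bP_j(\bx_t+\beps_{j,t})$. Since $\E\langle\ba_i,\ba_j\rangle^2=\tr\bSig^2$, its natural size is $\eta^2\tr\bSig^2/n$.

The result also qualifies the view in~\cite{presam} that gradient noise degrades the adversary. Here the sample-specific part of the gradient is what the adversary needs.

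\subsection{Matching infinite-data training}
A small gap does not by itself imply a small test loss. For that, compare with gradient descent on the population,
\[
\bx^\star_{t+1}=\beta\bx^\star_t-\eta\nabla F(\bx^\star_t),\qquad\bx_0^\star=\bx_0 .
\]

\begin{theorem}[Population tracking]\label{thm3}
Under As.~\ref{as1}--\ref{as3}, both versions of jackSAM satisfy, for all $k$ and $t\le T$,
\[
\E_\cE\|\bx_t^k-\bx_t^{\star k}\|_\Sigma^2\le c\,(1+\tr\bSig^2)/n .
\]
Consequently, $\E_\cE|F(\bx_t)-F(\bx^\star_t)|^2\le c\,(1+\tr\bSig^2)/n$.
\end{theorem}

No bound on $\tr\bSig=\E\|\ba\|^2$ is required. For eigenvalues $j^{-a}$ with $1/2<a<1$, for example, $\tr\bSig$ grows like $d^{1-a}$ while the bound stays $\cO(1/n)$.

\section{An analytical case study}
Let $b$ be a uniform sign and $\ba=b\,(\bh,\bnu)\in\real^{2+d}$, with $b,\bh,\bnu$ independent. The signal $\bh$ equals $\bh_+=(1,0)$ with probability $3/4$, and $\bh_-=(-4/5,3/5)$ otherwise. The noise $\bnu$ is uniform on $\{\pm d^{-1/4}\}^d$. Thus $\tr\bSig=1+\sqrt d$ and $\tr\bSig^2\le2$. Take $f(\bx;\xi)=\log(1+e^{-b\langle\ba,\bx\rangle})$, and call $\mathbb P_\xi(b\langle\ba,\bx\rangle\le0)$ the test error.

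\begin{theorem}[Separation]\label{thm4}
For this distribution, the following hold.

(i) Let $n\le\sqrt d/200$. With probability at least $1-2e^{-n/72}$, simultaneously for all $\lambda>0$ and $\rho\ge0$, the minimizer of
\begin{equation}\label{eq.msam}
\frac1n\sum_i\max_{\|\beps\|\le\rho}f_i(\bx+\beps)+\frac\lambda2\|\bx\|^2
\end{equation}
has test error at least $1/8$.

(ii) For every $\delta>0$ there are $T$ and $n_0$, independent of $d$, with the following property. For all $n\ge n_0$, either version of jackSAM with $\bx_0=\mathbf 0$, $\eta=1$ and $\lambda=0$ has expected test error at most $\delta$ after $T$ steps.
\end{theorem}

The case $\rho=0$ is regularized empirical risk minimization. In~\eqref{eq.msam}, each training margin is dominated by the sample's own noise, so the misclassified minority $\bh_-$ receives almost no extra weight. JackSAM removes that contribution before it computes the gradient. Part (i) concerns minimizers of~\eqref{eq.msam} only. It does not cover, for example, one-pass stochastic gradient descent, which avoids the bias by never reusing a sample.

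\section{Conclusions}
Under As.~\ref{as1}--\ref{as3}, preconditioning per-sample SAM by the Jacobian of training makes its adversarial models act as leave-one-out models. Training statistics at those models then match test statistics at the optimal rate, without convexity or a model for the labels. Several limits remain. In case (a), our constant grows doubly exponentially with $\tau$. The exact preconditioner is expensive, and small minibatches and nonsmooth activations are not covered. We report no experiments and make no claim about infoSAM as implemented.

\appendices

\section{Missing proofs}
We first rewrite~\eqref{eq.iter} in terms of predictions on the samples. We then analyze \emph{local} runs, in which the correction for a sample depends on that sample alone. Finally, we construct a local run that stays close to jackSAM.

\subsection{Reformulation in sample space}
Let $\bA^k$ have rows $(\ba_i^k)^\top$. Let $\bN^k$ be $\bA^k(\bA^k)^\top/n$ with its diagonal set to zero. Subscripts select samples.

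\textbf{Kernels.} Write $\alpha=(t,k)$, and call $t\le T$ the time of $\alpha$. A \emph{signal} is a family of vectors $\by(\alpha)$. A \emph{kernel} is a family of matrices $\bX(\alpha,\alpha')$ that vanish when $\alpha'$ is later than $\alpha$. It is \emph{strict} if they also vanish at equal times. Kernels multiply, and act on signals, as block matrices. If $\bX$ is strict, then $\bI+\bX$ is inverted by a finite Neumann series.

Let $G$ be the strict scalar kernel whose nonzero entries are $G((t,k),(s,k))=\eta\beta^{t-1-s}$, $s<t$. Let $\bA$ and $\bN$ be the kernels supported on $\alpha=\alpha'$ with entries $\bA^k$ and $\bN^k$. Both commute with $G$.

\textbf{Runs.} Run~\eqref{eq.iter} on the samples in $S\subseteq[n]$, keeping the factor $1/n$. Let $\bz(t,k)\in\real^S$ have coordinates $z_i(t,k)=[\bP_i(\bx_t+\beps_{i,t})]^k$. Let $\bgam(\bz)$ be the signal with coordinates $\gamma_i(t,k)=\gamma^k(z_i(t,\cdot);\xi_i)$. Unrolling~\eqref{eq.iter} gives
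\begin{align}
\bx_t^k&=\beta^t\bx_0^k-\tfrac1n(\bA_S^k)^\top[G\bgam(\bz)](t,k),\label{eq.x}\\
\bz&=\bz^\circ-\bK\bgam(\bz),\qquad\bK=\bN_{SS}G+\bW.\label{eq.z}
\end{align}
Here $\bz^\circ(t,k)=\beta^t\bA^k_S\bx_0^k$ and $\bW=\diag(W_i)_{i\in S}$. Each $W_i$ is a strict scalar kernel, whose $m\times m$ array at times $s<t$ is
\begin{equation}\label{eq.W}
W_i(t,s)=\tfrac\eta n\bP_i(\beta^{t-1-s}\bI-\bC^i_{t,s})\bP_i^\top .
\end{equation}
More generally, any strict kernels $W_i$ define a \emph{run on $S$} through \eqref{eq.x} and~\eqref{eq.z}.

Let $\bD$ be the derivative of $\bz\mapsto\bgam(\bz)$ along the run. Its entries are diagonal matrices, and $\bD=\diag(D_i)$ for scalar kernels $D_i$. For any such kernel, a superscript $i$ sets the $i$th diagonal element to zero. Define
\begin{align}
\bQ(\bD)&=\bD(\bI+\bK\bD)^{-1}=(\bI+\bD\bK)^{-1}\bD,\nonumber\\
\Psi_i&=G\,\bN_{iS}\,\bQ(\bD^i)\,\bN_{Si}\,G.\label{eq.psi}
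\end{align}
By the Neumann series, row and column $i$ of $\bQ(\bD^i)$ vanish. The remaining part is the kernel $\bQ$ computed from the submatrices on $S\setminus\{i\}$.

Now add $\eta\bh_s$ to each $\bx_{s+1}$ and differentiate, with $\gamma_i$ and the preconditioners fixed. This gives $\dot\bgam=\bD^i\dot\bz$, $\dot\bz=\bA_SG\bh-\bK\dot\bgam$, and $\dot\bx=G(\bh-\bA_S^\top\dot\bgam/n)$. Hence
\[
\eta\bJ^i=G-G\bA_S^\top\bQ(\bD^i)\bA_SG/n,
\]
and therefore
\begin{equation}\label{eq.psiJ}
\Psi_i(t,s)=\tfrac\eta n\bP_i(\beta^{t-1-s}\bI-\bJ^i_{t,s})\bP_i^\top .
\end{equation}
So jackSAM is the run with $W_i=\Psi_i$, and scalar jackSAM is the run with $W_i=0$.

For two pairs $(\bD,\bK)$ and $(\hat\bD,\hat\bK)$, multiplying out shows that
\begin{equation}\label{eq.res}
\begin{split}
\hat\bQ-\bQ&=(\bI+\hat\bD\hat\bK)^{-1}\,\bXi\,(\bI+\bK\bD)^{-1},\\
\bXi&=\hat\bD-\bD-\hat\bD(\hat\bK-\bK)\bD .
\end{split}
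\end{equation}

\subsection{Useful lemmas}
For $R\ge1$, let $\cE_S$ be the event that, for all $k$ and $\bv\in\real^S$,
\begin{equation}\label{eq.event}
\|\bN^k_{SS}\|\le R,\qquad\|(\bA^k_S)^\top\bv\|_\Sigma\le R\sqrt n\,\|\bv\| .
\end{equation}
These events shrink as $S$ grows. Put $\cE=\cE_{[n]}$.

\begin{lemma}\label{lem.event}
There is an $R$, depending only on $B$, such that $\mathbb P(\cE)\ge1-e^{-n}$.
\end{lemma}
\begin{proof}
Scalar blocks satisfy~\eqref{eq.event} with $R=1$. All other blocks share the same $\bA^k$. Let $\bar\ba=\E\ba$, so that $|\langle\bar\ba,\bu\rangle|\le\|\bu\|_\Sigma$ and $\|\bar\ba\|_\Sigma\le1$.

For a unit vector $\bv$, put $\by=\sum_iv_i(\ba_i-\bar\ba)$. Then $\E e^{\langle\by,\bu\rangle}\le e^{c_1\|\bu\|_\Sigma^2}$, with $c_1$ depending only on $B$. Substitute $\bu=\bSig^{1/2}\bg/(2\sqrt{c_1})$ and average over a standard Gaussian $\bg$, to get
\[
\E e^{\|\by\|_\Sigma^2/(8c_1)}\le\E e^{\bg^\top\bSig^2\bg/4}\le e^{\tr\bSig^2/2}\le e^{Bn/2}.
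\]
The mean part $\sum_iv_i\bar\ba$ has $\Sigma$-norm at most $\sqrt n$. Markov's inequality and a $1/2$-net of size $5^n$ give the second bound in~\eqref{eq.event}, with some constant $R_1$, except with probability $e^{-n}/2$.

Next, $n\bv^\top\bN^k\bv=2\sum_iv_i\langle\ba_i,\bu_i\rangle$ with $\bu_i=\sum_{j<i}v_j\ba_j$. Replace $\bu_i$ by zero when $\|\bu_i\|_\Sigma>R_1\sqrt n$. This changes nothing on the event just obtained. The conditional means of the summands total at most $R_1n$ in absolute value. The centered sum is a martingale with sub-Gaussian variance proxy at most $2c_1R_1^2n$. For $R_2$ large, it exceeds $R_2n$ in absolute value with probability at most $9^{-n}e^{-n}/2$. A $1/4$-net of size $9^n$ completes the proof.
\end{proof}

\textbf{Conventions.} A bound on a quantity built from the samples in $S$ is meant on $\cE_S$, and its $L^q$ norms include the factor $1_{\cE_S}$. A \emph{majorant} is a deterministic nonnegative scalar kernel $\kappa$, not depending on sample indices, with $\sum_{\alpha'}\kappa(\alpha,\alpha')\le c$ for all $\alpha$. A kernel $\bX$ is \emph{dominated} by $\kappa$ if $\|\bX(\alpha,\alpha')\|\le\kappa(\alpha,\alpha')$. It is \emph{tame} if some majorant dominates it.

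We write $\bX=\cO(\delta)$ if, for each finite $q\ge2$, some majorant satisfies $\|\bX(\alpha,\alpha')\|_{L^q}\le\delta\kappa(\alpha,\alpha')$. For signals, the condition is $\max_\alpha\|\by(\alpha)\|_{L^q}\le c\delta$. Constants may depend on $q$. We write $\cO_2$ when only $q=2$ is claimed. Three rules will be used repeatedly.
\begin{enumerate}[leftmargin=.85cm]
\item[(R1)] $\cO(\delta)\cO(\delta')=\cO(\delta\delta')$, by H\"older's inequality. Multiplication by tame kernels or bounded signals preserves $\cO$ and $\cO_2$.
\item[(R2)] If each of at most $n$ coordinates is $\cO(\delta)$, the vector is $\cO(\sqrt n\delta)$, by Minkowski's inequality. The same holds for $\cO_2$.
\item[(R3)] If $j\notin S$ and $\bom\in\real^S$ is a function of the samples other than $\xi_j$, then
\[
\|1_{\cE_S}\,\bom^\top\bN^k_{Sj}\|_{L^q}\le cn^{-1/2}\|\bom\|_{L^q}.
\]
\end{enumerate}
For (R3), write $\bom^\top\bN^k_{Sj}=\langle\ba_j^k,(\bA_S^k)^\top\bom\rangle/n$, condition on the other samples, and use As.~\ref{as1} and~\eqref{eq.event}.

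We also use two standard facts. The first is the Efron--Stein inequality~\cite[Thm.~3.1]{conc}. If $Z$ is a square-integrable vector function of independent variables, and $Z_j$ does not depend on the $j$th one, then
\[
\E\|Z-\E Z\|^2\le\sum_j\E\|Z-Z_j\|^2 .
\]
The second is Gronwall's inequality. For finite $E_t\ge0$,
\begin{equation}\label{eq.gron}
E_t\le\delta+c\sum_{s<t}\eta\beta^{t-1-s}E_s\quad\text{for all }t\le T
\end{equation}
implies $E_t\le e^{c\tau}\delta$ in case (a), and $E_t\le2\delta$ if $\lambda\ge2c$. In case (b), no constant below depends on $\lambda$ once $\lambda\ge4LR$. We choose $\lambda_0\ge4LR$ large enough for the two uses of~\eqref{eq.gron}.

By As.~\ref{as2}, $\bD$ is dominated by a deterministic equal-time kernel $\sd$ with row sums at most $L$. So is any average $\tilde\bD$ of derivatives of $\bgam$. Define the submultiplicative norm
\[
|\kappa|_\theta=\max_{(t,k)}\sum_{(s,k')}\theta^{t-s}|\kappa((t,k),(s,k'))| .
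\]
In case (a), take $\theta=e^{-p\eta}$ with $p=4L\max\{R,B(1+B)\}$. Then $\sum_{r\ge1}\eta\theta^r\le1/p$. In case (b), take $\theta=1$, so that $|G|_\theta\le1/\lambda$. In both cases, $R|G|_\theta\le1/(4L)$ and $\theta^{-T}\le c$.

Call a run \emph{admissible} if all $W_i$ are dominated by one deterministic strict kernel $\sw$ with $|\sw|_\theta\le1/(4L)$. Call it \emph{local} if, in addition, $W_i=w(\xi_i)$ for a deterministic function $w$ dominated by $\sw$ everywhere. The same $w$ then defines a run on every subset of the samples.

\begin{lemma}\label{lem.tame}
In an admissible run, $G$, $\bK$, $\Psi_i$, $(\bI+\bK\tilde\bD)^{-1}$ and $(\bI+\tilde\bD\bK)^{-1}$ are tame for every $\tilde\bD$ dominated by $\sd$. JackSAM is admissible. Scalar jackSAM and the runs in Thm.~\ref{thm1} are local.
\end{lemma}
\begin{proof}
The kernel $\bK$ is dominated by $RG+\sw$, whose norm is at most $1/(2L)$. By the Neumann series, both inverses are dominated by kernels of norm at most $2$. Hence $\Psi_i$ is dominated by
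\[
\mathcal T(\sw)=R^2G\,\sd\,\big(\bI-(RG+\sw)\sd\big)^{-1}G,
\]
and $|\mathcal T(\sw)|_\theta\le1/(8L)$. Unweighted row sums are at most $\theta^{-T}$ times these norms. This proves tameness.

Because $G$ is strict, the rows of $\mathcal T(\sw)$ at time $t$ involve only earlier rows of $\sw$. So $\sw=\mathcal T(\sw)$ defines a kernel row by row. Induction on $t$, using the bounds above, shows that $|\sw|_\theta\le1/(8L)$ and that $\sw$ dominates jackSAM's $W_i=\Psi_i$.

Scalar jackSAM has $w=0$. In Thm.~\ref{thm1}, the entries of~\eqref{eq.W} depend only on $\xi_i$ and are bounded by $\eta B(1_{k=k'}+\|\bC_{t,s}^{kk'}\|)$. This bound has norm at most $B(1+B)/p\le1/(4L)$.
\end{proof}

For a local run on $S$ with iterates $\bx^S$, and for $j\notin S$, put
\[
\Psi_j^S=G\,\bN_{jS}\,\bQ(\bD)\,\bN_{Sj}\,G .
\]
Here $\bQ(\bD)$ belongs to the run on $S$, so it does not depend on $\xi_j$.

\begin{lemma}[Adding one sample]\label{lem.add}
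Let $\bz,\bD,\bK$ belong to a local run on $S$, and let $j\notin S$. In the run on $S\cup\{j\}$, let $\bz',\bD'$ be the parts indexed by $S$, and let $z_j,\gamma_j,\Psi_j$ be those of sample $j$. Put $\bDel=\bD'-\bD=\diag(\Delta_l)$.

(a) $\bgam(\bz')-\bgam(\bz)=-\bQ(\bD)\bN_{Sj}G\gamma_j+\cO(n^{-1/2})$.

(b) For each $q$ there is a majorant $\kappa$ such that every $\bom\in\real^S$ that is a function of the samples other than $\xi_j$ satisfies
\[
\Big\|\sum_{l}\omega_l\Delta_l(\alpha,\alpha')\Big\|_{L^q}\le n^{-1/2}\kappa(\alpha,\alpha')\|\bom\|_{L^{2q}} .
\]
In particular, $\Delta_l=\cO(n^{-1/2})$.

(c) $\Psi_j=\Psi_j^S+\cO(n^{-1/2})$, and
\[
z_j=\bP_j\bx^S+(\Psi_j-W_j)\gamma_j+\cO(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
(a) By~\eqref{eq.z},
\[
\bz'=\bz^\circ-\bK\bgam(\bz')-\bN_{Sj}G\gamma_j,
\]
where $G\gamma_j$ is bounded. Put $\bY=(\bI+\bK\bD)^{-1}\bN_{Sj}$ and $\bdel=-\bY G\gamma_j$. The inverse is tame and does not depend on $\xi_j$. By (R3), each coordinate of $\bY$, and hence of $\bdel$, is $\cO(n^{-1/2})$.

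By As.~\ref{as2}, each coordinate of $\bv=\bgam(\bz+\bdel)-\bgam(\bz)-\bD\bdel$ is then $\cO(1/n)$. So $\bv=\cO(n^{-1/2})$ by (R2). The definition of $\bdel$ gives
\[
\bz+\bdel=\bz^\circ-\bK\bgam(\bz+\bdel)-\bN_{Sj}G\gamma_j+\bK\bv .
\]
Let $\br=\bz'-\bz-\bdel$, and write $\bgam(\bz')-\bgam(\bz+\bdel)=\tilde\bD\br$. Subtracting the two equations yields
\[
\br=-(\bI+\bK\tilde\bD)^{-1}\bK\bv=\cO(n^{-1/2}).
\]
Since $\bgam(\bz')-\bgam(\bz)=\bD\bdel+\bv+\tilde\bD\br$, part (a) follows.

(b) Fix a time and omit it from the notation. Let $L_{kk_1\cdots k_r}$ denote the suprema in As.~\ref{as2}. Taylor's theorem gives
\[
\Delta_l(k,k_1)=\sum_{k_2}\partial_{k_1}\partial_{k_2}\gamma^k(z_l;\xi_l)\,\delta_l(k_2)+u_l(k,k_1),
\]
where
\begin{align*}
|u_l(k,k_1)|\le{}&\sum_{k_2,k_3}L_{kk_1k_2k_3}|\delta_l(k_2)\delta_l(k_3)|\\
&+\sum_{k_2}L_{kk_1k_2}|r_l(k_2)| .
\end{align*}
By (R2) and the bound on $\br$, the vector kernel $(u_l)_l$ is $\cO(n^{-1/2})$. The Cauchy--Schwarz and H\"older inequalities then bound its inner product with $\bom$ as claimed.

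For the linear term, fix $k_2$ and put $\tilde\omega_l=\omega_l\,\partial_{k_1}\partial_{k_2}\gamma^k(z_l;\xi_l)$. This vector does not depend on $\xi_j$, and its norm is at most $L_{kk_1k_2}\|\bom\|$. Moreover,
\[
|\tilde\bom^\top\bdel(\alpha)|\le c\sum_{\alpha'}|\tilde\bom^\top\bY(\alpha,\alpha')| .
\]
By (R3), the right side has $L^q$ norm at most $cn^{-1/2}L_{kk_1k_2}\|\bom\|_{L^q}$. Since $\sum_{k_1,k_2}L_{kk_1k_2}\le L$, part (b) follows. Its last claim is the case $\bom=\be_l$.

(c) By~\eqref{eq.psi} and~\eqref{eq.res},
\[
\Psi_j-\Psi_j^S=G\bN_{jS}(\bI+\bD'\bK)^{-1}\bDel\bY G .
\]
Each coordinate of $\bDel\bY$ is $\cO(1/n)$, and the other factors are tame. So this is $\cO(n^{-1/2})$. Finally,
\[
z_j-\bP_j\bx^S=-G\bN_{jS}\big(\bgam(\bz')-\bgam(\bz)\big)-W_j\gamma_j .
\]
Substitute (a), and replace $\Psi_j^S$ by $\Psi_j$.
\end{proof}

\begin{lemma}[Influence on another sample's correction]\label{lem.two}
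For local runs and distinct $i,j\notin S$,
\[
\Psi_i^{S\cup\{j\}}-\Psi_i^S=\cO(1/n).
\]
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem.add}, and drop the tame outer factors $G$. Neither run depends on $\xi_i$. By (R3), applying any of their tame inverses to the row or column of $\bN$ belonging to $i$ gives coordinates that are $\cO(n^{-1/2})$. We pass from one run to the other in two steps.

\emph{Step 1: replace $\bD$ by $\bD'$ on $S$.} Put $\bX=\bN_{iS}(\bI+\bD\bK)^{-1}$ and $\bY=(\bI+\bK\bD)^{-1}\bN_{Si}$. By~\eqref{eq.res} and the resolvent identity,
\begin{align*}
&\bN_{iS}\big(\bQ(\bD')-\bQ(\bD)\big)\bN_{Si}\\
&\qquad=\bX\bDel\bY-(\bX\bDel)\,\bK(\bI+\bD'\bK)^{-1}(\bDel\bY).
\end{align*}
Both $\bX\bDel$ and $\bDel\bY$ are $\cO(n^{-1/2})$ by (R1) and (R2). So the last term is $\cO(1/n)$.

The $(\alpha,\alpha')$ entry of the first term is
\[
\sum_{\alpha_1,\alpha_2}\sum_l\omega_l\,\Delta_l(\alpha_1,\alpha_2),\quad
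\omega_l=X_l(\alpha,\alpha_1)Y_l(\alpha_2,\alpha') .
\]
Set $\bom$ to zero outside $\cE_{S\cup\{i\}}$. It does not depend on $\xi_j$, and
\[
\|\bom\|_{L^{2q}}\le n^{-1/2}\kappa(\alpha,\alpha_1)\kappa(\alpha_2,\alpha')
\]
for some majorant $\kappa$. Lemma~\ref{lem.add}(b) supplies another factor $n^{-1/2}$. Products of majorants are majorants, so $\bX\bDel\bY=\cO(1/n)$.

\emph{Step 2: switch on $D_j$.} Work on $S'=S\cup\{j\}$, and pad $\bD'$ with a zero at $j$. Let $\bD''$ be the full derivative in the run on $S'$. The two differ only at $j$. By~\eqref{eq.res}, the remaining change equals
\[
\big[\bN_{iS'}(\bI+\bD''\bK)^{-1}\big]_j\ D''_j\ \big[(\bI+\bK\bD')^{-1}\bN_{S'i}\big]_j ,
\]
which is $\cO(1/n)$.
\end{proof}

\begin{lemma}[A local run close to jackSAM]\label{lem.local}
There is a function $w$ whose local runs have the following properties on every $S$ with $|S|\ge n-1$.

(a) $\Psi_i-W_i=\cO_2(n^{-1/2})$ for all $i\in S$.

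(b) $\hat\bz-\bz=\cO_2(1)$, where hats denote jackSAM on $S$.
\end{lemma}
\begin{proof}
Define
\[
w(\xi)=\E\big[1_\cE\,\Psi_1^{[n]\setminus\{1\}}\ \big|\ \xi_1=\xi\big],
\]
where the right side is computed from the local run of $w$. Its rows at time $t$ involve only earlier rows of $w$, so this is a valid recursive definition. The induction in Lemma~\ref{lem.tame} shows that $w$ is dominated by the kernel $\sw=\mathcal T(\sw)$.

(a) Fix an entry $(\alpha,\alpha')$ and condition on $\xi_i$. Apply the Efron--Stein inequality to that entry of
\[
Z=1_\cE\Psi_i^{[n]\setminus\{i\}},\qquad Z_j=1_{\cE_{[n]\setminus\{j\}}}\Psi_i^{[n]\setminus\{i,j\}} .
\]
On $\cE$, Lemma~\ref{lem.two} gives $Z-Z_j=\cO(1/n)$. Outside $\cE$, which has probability at most $e^{-n}$, the difference is dominated by $\sw$. After averaging over $\xi_i$, we obtain $Z-w(\xi_i)=\cO_2(n^{-1/2})$ on the whole probability space. The same holds for each $Z_j$. Lemma~\ref{lem.add}(c) now gives (a), for $S=[n]$ and for $S=[n]\setminus\{j\}$.

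(b) For a kernel $\bX$, let $[\![\bX]\!]_t$ be the maximum, over $\alpha$ of time at most $t$, of
\[
\sum_{\alpha'}\big\|\,\|\bX(\alpha,\alpha')\|_F\big\|_{L^2}.
\]
Put $E_t=[\![\hat\bW-\bW]\!]_t$, which is finite. Subtracting the two instances of~\eqref{eq.z} gives
\[
\hat\bz-\bz=-(\bI+\bK\tilde\bD)^{-1}(\hat\bW-\bW)\bgam(\hat\bz).
\]
The entries of $\hat\bW-\bW$ are diagonal, and the coordinates of $\bgam$ are bounded by $L$. Hence
\begin{equation}\label{eq.zE}
\|(\hat\bz-\bz)(t,k)\|_{L^2}\le cE_t .
\end{equation}
By As.~\ref{as2}, $[\![\hat\bD-\bD]\!]_t\le cE_t$. The kernel $\bXi=\hat\bD-\bD-\hat\bD(\hat\bW-\bW)\bD$ therefore has diagonal entries and satisfies $[\![\bXi]\!]_t\le cE_t$.

Put $\bY_{(i)}=(\bI+\bK\bD^i)^{-1}\bN_{Si}$. By~\eqref{eq.res},
\begin{equation}\label{eq.dpsi}
\hat\Psi_i-\Psi_i=G\big[\bN_{iS}(\bI+\hat\bD^i\hat\bK)^{-1}\big]\bXi^i\,\bY_{(i)}G ,
\end{equation}
and the bracket is tame uniformly in $i$.

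Let $\bY$ be the kernel whose $i$th column is $\bY_{(i)}$. We claim that it is tame. Indeed,
\[
(\bI+\bK\bD)\bY_{(i)}=\bN_{Si}+\bK\be_i\zeta_i,
\]
where the scalar kernels $\zeta_i=D_i\be_i^\top\bY_{(i)}$ are tame uniformly in $i$. Thus $\bY=(\bI+\bK\bD)^{-1}(\bN_{SS}+\bK\diag(\zeta_i))$, which proves the claim. Consequently, for some majorant $\kappa$,
\begin{align*}
&\sum_i\|\bXi^i(\alpha_1,\alpha_2)\bY_{(i)}(\alpha_2,\alpha_3)\|^2\\
&\qquad\le\|\bXi(\alpha_1,\alpha_2)\bY(\alpha_2,\alpha_3)\|_F^2\\
&\qquad\le\|\bXi(\alpha_1,\alpha_2)\|_F^2\,\kappa(\alpha_2,\alpha_3)^2 .
\end{align*}
Take the Euclidean norm of~\eqref{eq.dpsi} over $i$, and use Minkowski's inequality. Keeping the leftmost $G$ explicit, and using that $E_t$ is nondecreasing, we get
\[
[\![\diag(\hat\Psi_i-\Psi_i)]\!]_t\le c\sum_{s<t}\eta\beta^{t-1-s}E_s .
\]
By (a) and (R2), $[\![\diag(\Psi_i-W_i)]\!]_t\le c$. Since $\hat W_i=\hat\Psi_i$, inequality~\eqref{eq.gron} holds with $\delta=c$. So $E_T\le c$, and~\eqref{eq.zE} proves (b).
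\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
\begin{proof}
The run is local by Lemma~\ref{lem.tame}. Apply Lemma~\ref{lem.add}(c) with $j=i$ and $S=[n]\setminus\{i\}$. By \eqref{eq.W} and~\eqref{eq.psiJ},
\[
(\Psi_i-W_i)(t,s)=\tfrac\eta n\bP_i(\bC_{t,s}-\bJ^i_{t,s})\bP_i^\top .
\]
The claim follows because $\bg_{i,s}=\bP_i^\top\gamma_i(s,\cdot)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
\begin{proof}
Take $w$ from Lemma~\ref{lem.local} for jackSAM, and $w=0$ for the scalar version. Let $\bar\bx^S$ be the iterates of the local run on $S$, set to zero outside $\cE_S$. Abbreviate the cases with none, one and two samples removed by $\bar\bx$, $\bar\bx^{-i}$ and $\bar\bx^{-ij}$. Parameter blocks are measured in $\|\cdot\|_\Sigma$ below.

By \eqref{eq.x} and~\eqref{eq.event}, all blocks of $\bar\bx^S$ are bounded by $c$. By Lemma~\ref{lem.add}(a), adding a sample changes the signal $\bgam$ by $\cO(1)$, counting the new coordinate. Hence
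\begin{equation}\label{eq.stab}
\bar\bx^{S\cup\{j\}}-\bar\bx^S=\cO(n^{-1/2}).
\end{equation}
This holds on the whole probability space, since $\mathbb P(\cE^c)\le e^{-n}$.

Let $\bx^S$ be the algorithm's iterates on $S$, with $|S|\ge n-1$. Lemma~\ref{lem.local}(b), \eqref{eq.x} and~\eqref{eq.event} give
\begin{equation}\label{eq.close}
\bx^S-\bar\bx^S=\cO_2(n^{-1/2}).
\end{equation}
For the scalar version this difference vanishes on $\cE_S$.

We next show that
\begin{equation}\label{eq.loo}
\bP_i(\bx_t+\beps_{i,t})=\bP_i\bar\bx_t^{-i}+\cO_2(\varepsilon_n)
\end{equation}
entry by entry. For jackSAM, Lemmas \ref{lem.add}(c) and~\ref{lem.local}(a) give this for the local run. Both runs are equivariant under permutations of the samples. By exchangeability, Lemma~\ref{lem.local}(b) yields $\hat z_i-z_i=\cO_2(n^{-1/2})$, which proves~\eqref{eq.loo}.

For the scalar version, let $(\sigma_l,\bu_l)$ be the eigenpairs of $\bSig$. For $j\ne i$, As.~\ref{as1} gives
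\begin{align*}
\|\langle\ba_i,\ba_j\rangle\|_{L^4}^2&\le c\,\big\|\,\|\ba_j\|_\Sigma^2\big\|_{L^2}\\
&\le c\sum_l\sigma_l\|\langle\ba_j,\bu_l\rangle\|_{L^4}^2\le c\tr\bSig^2 .
\end{align*}
With $S=[n]\setminus\{i\}$, it follows that
\begin{equation}\label{eq.col}
\|\bN^k_{Si}\|_{L^4}^2\le c\,v_n^2,\qquad v_n^2:=(1+\tr\bSig^2)/n .
\end{equation}
So $\Psi_i^S=\cO_2(v_n^2)$, and Lemma~\ref{lem.add}(c) gives~\eqref{eq.loo}.

(i) Combine \eqref{eq.loo} with \eqref{eq.close} for $S=[n]\setminus\{i\}$. Since $\xi_i$ is independent of both runs on $S$ and of $\cE_S$, averaging over $\xi_i$ turns their prediction difference into their $\Sigma$-distance.

(ii) Scale so that $\|M\|_{L^4}=1$, and omit $t$. The Cauchy--Schwarz inequality gives
\[
|\Phi(\bx)-\Phi(\by)|\le\sum_kp_k\|\bx^k-\by^k\|_\Sigma .
\]
By \eqref{eq.stab}--\eqref{eq.loo}, it therefore suffices to bound $\E|n^{-1}\sum_iV_i|$, where
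\[
V_i=\phi(\bP_i\bar\bx^{-i};\xi_i)-\Phi(\bar\bx^{-i}).
\]
We use the stability argument familiar from cross-validation~\cite{bayle}. Define $V_{ij}$ like $V_i$, with $\bar\bx^{-ij}$ in place of $\bar\bx^{-i}$. Both have mean zero given all samples but $\xi_i$, and $V_{ij}$ does not depend on $\xi_j$. So, for $i\ne j$,
\[
\E[V_iV_j]=\E[(V_i-V_{ij})(V_j-V_{ji})].
\]
H\"older's inequality, As.~\ref{as1} and~\eqref{eq.stab} give $\|V_i-V_{ij}\|_{L^2}\le cn^{-1/2}$. Boundedness of $\bar\bx^{-i}$ similarly gives $\|V_i\|_{L^2}\le c$. Hence $\E(n^{-1}\sum_iV_i)^2\le c/n$.

The statement on the loss is the case $\phi=\ell$, $M=L$ and $p_k=\pi_k$.

(iii) Apply (ii) to $\phi(\bz;\xi)=\langle\ba^k,\bu\rangle\gamma^k(\bz;\xi)$. Here $M=L|\langle\ba^k,\bu\rangle|$ and $p_{k'}=L_{kk'}/L$, where $L_{kk'}=\sup|\partial_{k'}\gamma^k|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}
\begin{proof}
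Keep the notation of the preceding proof, and let $S=[n]\setminus\{j\}$. By \eqref{eq.x} and Lemma~\ref{lem.add}(a), on $\cE$ the difference $\bar\bx-\bar\bx^{-j}$ is the sum of
\[
-\tfrac1n\bA_j^\top G\gamma_j\quad\text{and}\quad
\tfrac1n\bA_S^\top G\big(\bQ(\bD)\bN_{Sj}G\gamma_j+\cO(n^{-1/2})\big).
\]
In $\Sigma$-norm, the first term is $\cO_2(v_n/\sqrt n)$, because $\E\|\ba\|_\Sigma^2=\tr\bSig^2$. So is the second, by \eqref{eq.event} and~\eqref{eq.col}. The complement of $\cE$ contributes at most $ce^{-n/2}$.

The Efron--Stein inequality now gives $\E\|\bar\bx_t^k-\E\bar\bx_t^k\|_\Sigma^2\le cv_n^2$. Let $\by_t=\E[\bx_t\mid\cE]$. A mean minimizes the mean squared distance, and $\mathbb P(\cE)\ge1/2$. Together with~\eqref{eq.close}, this yields
\begin{equation}\label{eq.var}
\E\big[\|\bx_t^k-\by_t^k\|_\Sigma^2\ \big|\ \cE\big]\le cv_n^2 .
\end{equation}

Since $\|\cdot\|_\Sigma\le\|\cdot\|$, Thm.~\ref{thm2}(iii) applies to every deterministic unit vector. It follows that
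\[
\by_{t+1}=\beta\by_t-\eta\,\E[\nabla F(\bx_t)\mid\cE]+\eta\br_t,
\]
where $\br_t$ is deterministic and $\|\br_t^k\|\le c\varepsilon_n\le cv_n$. The last inequality uses $\tr\bSig^2\le Bn$. Testing against unit vectors also gives
\[
\|[\nabla F(\bx)-\nabla F(\by)]^k\|\le\sum_{k'}L_{kk'}\|\bx^{k'}-\by^{k'}\|_\Sigma .
\]
Let $E_t=\max_k\E[\|\bx_t^k-\bx_t^{\star k}\|_\Sigma^2\mid\cE]^{1/2}$. Subtract the recursion for $\bx^\star_t$ from that for $\by_t$, and add~\eqref{eq.var}. The result is
\[
E_t\le cv_n+L\sum_{s<t}\eta\beta^{t-1-s}E_s .
\]
Inequality~\eqref{eq.gron} proves the first claim. The second follows from $|F(\bx)-F(\by)|\le L\sum_k\pi_k\|\bx^k-\by^k\|_\Sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm4}}
\begin{proof}
(i) The mechanism is related to support vector proliferation~\cite{hmx}. Put $\by_i=b_i\ba_i=(\bh_i,\bnu_i)$, so that $\|\by_i\|^2=1+\sqrt d$.

Given $\bnu_i$, the variables $\langle\bnu_i,\bnu_j\rangle$, $j\ne i$, are independent and satisfy $\E e^{|\langle\bnu_i,\bnu_j\rangle|}\le2e^{1/2}\le e^{1.2}$. By Markov's inequality and a union bound,
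\[
\max_i\sum_{j\ne i}|\langle\by_i,\by_j\rangle|\le5n
\]
except with probability $ne^{-2.8n}\le e^{-n}$. By Hoeffding's inequality, at most $n/3$ samples have $\bh_i=\bh_-$, except with probability $e^{-n/72}$. Assume both events.

The inner maximum in~\eqref{eq.msam} lowers every margin by the same amount, $\rho(1+\sqrt d)^{1/2}$. Stationarity thus gives $\bx=\sum_i\mu_i\by_i$, where $\mu_i>0$ is a common, strictly decreasing function of $\langle\by_i,\bx\rangle$. The sample with the largest coefficient has a margin no larger than that of the sample with the smallest. Therefore
\[
(1+\sqrt d)(\mu_{\max}-\mu_{\min})\le10n\mu_{\max},
\]
so $\mu_{\min}\ge0.95\mu_{\max}$.

For a test sample with signal $\bh_-$, the signal part of the margin is
\[
\sum_i\mu_i\langle\bh_i,\bh_-\rangle\le n\mu_{\max}\Big(\frac13-0.95\cdot\frac45\cdot\frac23\Big)<0 .
\]
Its noise part is symmetric, so the sample is misclassified with probability at least $1/2$. Such samples have probability $1/4$.

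(ii) As.~\ref{as1} and~\ref{as2} hold with $m=1$, $L=1$ and an absolute $B$. Indeed, $\bh$ takes two values, each with probability at least $1/4$, and $\bnu$ has independent symmetric two-point entries.

The function $F$ is convex and $1/4$-smooth. So gradient descent from zero with unit steps satisfies $F(\bx_T^\star)\le F(\bu)+\|\bu\|^2/(2T)$ for every $\bu$. The vector $\bu=(\log T)(1,3,\mathbf 0)$ gives every sample the margin $\log T$, whence
\[
F(\bx^\star_T)\le(1+5\log^2T)/T .
\]
The test error is at most $F/\log2$. By Thm.~\ref{thm3} with $\tau=T$, its expectation is at most
\[
F(\bx_T^\star)/\log2+cn^{-1/2}+e^{-n},
\]
where $c$ depends only on $T$. Choose $T$ first and then $n_0$.
\end{proof}

\section{Networks that satisfy Assumption~\ref{as2}}\label{app.net}
Let $\sigma$ and $\varsigma$ be bounded $C^4$ functions with four bounded derivatives. Examples are $\sigma=\tanh$ and $\varsigma(\theta)=r\tanh(\theta/r)$ for a fixed $r>0$. Take $H$ layers of widths $m_1,\dots,m_H$, with $m_H=1$. The first-layer preactivations are $u^1_j=\langle\ba,\bx^j\rangle$, and
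\[
u_j^{l+1}=\frac1{m_l}\sum_{j'}\varsigma(\theta^l_{jj'})\,\sigma(u^l_{j'}).
\]
The loss is $\ell=\log(1+e^{-bu^H})$ with $b=\pm1$. Give each layer total weight $1/H$, shared equally among its blocks.

Backpropagation for $q^l_j=m_l\,\partial\ell/\partial u^l_j$ reads
\[
q^l_{j'}=\sigma'(u^l_{j'})\,\frac1{m_{l+1}}\sum_j\varsigma(\theta^l_{jj'})\,q^{l+1}_j .
\]
The function $\gamma^k$ equals $Hq_j^1$ for first-layer unit $j$. It equals $Hq^{l+1}_j\varsigma'(\theta^l_{jj'})\sigma(u^l_{j'})$ for the weight $\theta^l_{jj'}$.

For a function of $\bz$, consider the norm obtained by adding the four sums in As.~\ref{as2}. It is bounded for $\sigma,\sigma',\varsigma,\varsigma'$ applied to a single coordinate. An average has norm at most the largest norm among its terms. By the product and chain rules, products and compositions with $\sigma$, $\sigma'$ or the derivative of the logistic loss have norms bounded in terms of the norms of their arguments. Each $\gamma^k$ arises from $\cO(H)$ nested operations of these kinds. The output $u^H$ is bounded as well. So As.~\ref{as2} holds with $L$ depending only on $H$, $\sigma$ and $\varsigma$.

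\end{document}
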